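# Efficient Doubly Robust Inference at Minimal Smoothness with Forward and Backward Stochastic Gradient Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for average treatment effects, off-policy values and other doubly robust functionals when the two nuisance functions are too rough for double machine learning. We fit one nuisance by a forward sweep of stochastic gradient steps and the other by a backward sweep. The usual doubly robust score is then evaluated at each observation with the two iterates that meet there. For every bounded kernel and every covariate distribution, the remainder is governed by a product of two *noiseless approximation errors*, in place of a product of estimation errors. For nuisances of Hölder orders $s_q,s_a$ in dimension $d$, the estimator is semiparametrically efficient whenever $s_q+s_a>d/2$, the threshold below which root-$n$ estimation is impossible. It takes $O(n\log n)$ operations, requires no knowledge of the smoothness and does not assume that the covariates have a density. The same threshold holds for finite-horizon off-policy evaluation. For general kernels with source exponents $r_q,r_a$, the estimator attains the rate $n^{-\min(1/2,\,r_q+r_a)}$ up to a logarithm, and this exponent is optimal.

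## 1 INTRODUCTION

Many targets in causal inference and reinforcement learning depend on two unknown functions: a regression $q_*$ and a weight $a_*$, such as an inverse propensity score or a density ratio. Double machine learning estimates both and inserts them into a doubly robust score (Chernozhukov et al., 2018; Kallus and Uehara, 2020). It gives efficient root-$n$ inference if the product of the two estimation errors is $o(n^{-1/2})$. This rule cannot be improved when only those errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

Under smoothness assumptions the rule is wasteful. For Hölder orders $s_q,s_a$ in dimension $d$ it requires $s_qs_a>d^2/4$, whereas the lower bound of Robins et al. (2009) excludes only $s_q+s_a<d/2$. With equal orders, it asks for twice the necessary smoothness.

Higher-order influence functions close this gap for the average treatment effect (Robins et al., 2008). The version of Liu et al. (2017) needs no smoothness of the covariate density. It uses U-statistics whose order grows with $n$, and it assumes a well-conditioned Gram matrix, as holds for densities bounded above and below. Recent work makes such corrections more general or easier to compute (Zhang et al., 2026; Chernozhukov and Shi, 2026; Chang and Kuchibhotla, 2026). In off-policy evaluation, the higher-order method of Shi et al. (2021) requires estimating a third nuisance, a conditional density ratio.

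A second line of work keeps the ordinary score and fits the nuisances on separate subsamples. This reaches the threshold for the expected conditional covariance (Newey and Robins, 2018; McClean et al., 2024). For treatment effects, Newey and Robins obtain it only under further restrictions on the basis or the smoothness. This leaves a basic question open: *can the ordinary doubly robust score be efficient throughout the region $s_q+s_a>d/2$, at roughly the cost of reading the data?*

We show that it can. Our contributions are (i) an error bound for a forward–backward doubly robust estimator (FB-DR) that involves no dimension, eigenvalue decay, condition number or covariate density; (ii) efficiency at the optimal Hölder threshold in near-linear time, for treatment effects and for finite-horizon off-policy evaluation with no smoothness of the transitions; and (iii) the optimal rate exponent for general kernels, including the case where neither nuisance belongs to the kernel's Hilbert space. We know of no earlier near-linear-time estimator attaining the treatment effect threshold, and of no earlier estimator of any cost attaining the off-policy threshold under these assumptions.

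Section 2 defines the estimator and Section 3 states the general results. Section 4 applies them to treatment effects and off-policy evaluation, and Section 5 concludes. All proofs are in the supplement.

## 2 Methodology

We first describe the functionals and their stochastic gradient updates, and then give FB-DR in algorithmic form.

### 2.1 Doubly robust functionals

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(X,M,y,z)$, where $X$ is a covariate, $M\in\mathbb R^{p\times p}$ and $y,z\in\mathbb R^p$. Let $\mathcal G$ be a vector space of candidate nuisances. For each $x$, let $J_x:\mathcal G\to\mathbb R^p$ be a known linear evaluation map, with $x\mapsto J_xg$ measurable. Write $J=J_X$, $J_i=J_{X_i}$ and
$$\|g\|^2=\mathbb E|Jg|^2<\infty .$$
For random $g$, this norm is computed with $g$ held fixed.

**Definition 1.** Suppose that $q_*,a_*\in\mathcal G$ have residuals $\xi=y-MJq_*$ and $\zeta=z-M^\top Ja_*$ satisfying
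$$\mathbb E\langle Jg,\xi\rangle=\mathbb E\langle Jg,\zeta\rangle=0\qquad\text{for all }g\in\mathcal G.\tag{1}$$
The associated *doubly robust functional* is $\psi=\mathbb E\langle z,Jq_*\rangle$, and its *score* is
$$\Gamma(O;q,a)=\langle z,Jq\rangle+\langle Ja,\,y-MJq\rangle .$$

This is a vector-valued form of the classes of Robins et al. (2008) and Rotnitzky et al. (2021). The oracle score $\Gamma^*=\Gamma(O;q_*,a_*)$ has mean $\psi$, and we denote its variance by $\sigma^2$. For $e,f\in\mathcal G$,
$$\Gamma(O;q_*+e,a_*+f)-\Gamma^*=\langle\zeta,Je\rangle+\langle\xi,Jf\rangle-\langle Jf,MJe\rangle.\tag{2}$$

The basic example is the *treated mean*. With a binary treatment $A$ and an outcome $Y$, take $p=1$, $J_xg=g(x)$, $M=A$, $y=AY$ and $z=1$. Then
$$q_*(x)=\mathbb E[Y\mid X=x,A=1],\qquad a_*(x)=1/\mathbb P(A=1\mid X=x),$$
and $\Gamma^*-\psi$ is the efficient influence function of $\psi=\mathbb E q_*(X)$ (Robins et al., 1994). The average treatment effect is a difference of two such means, and our results apply to it by subtracting scores.

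### 2.2 Stochastic gradient algorithms

Let $\mathcal H\subseteq\mathcal G$ be a separable Hilbert space on which each $J_x$ is bounded, with adjoint $J_x^*:\mathbb R^p\to\mathcal H$. For a scalar reproducing kernel $k$, we have $J_x^*c=c\,k(x,\cdot)$. We do not assume that $q_*$ or $a_*$ lies in $\mathcal H$.

With stepsize $h>0$, the equations (1) give the updates
$$\mathcal Q_i(q)=q+hJ_i^*(y_i-M_iJ_iq),\qquad \mathcal A_i(a)=a+hJ_i^*(z_i-M_i^\top J_ia).$$
For the treated mean these are gradient steps on the squared loss and on the Riesz loss of Chernozhukov et al. (2021).

Both maps are affine. If each observation is used once, the mean iterate therefore follows the noiseless population recursion exactly, however noisy the iterate itself is. Least squares and ridge estimators lack this property, because they invert a random matrix.

### 2.3 Forward–backward doubly robust estimation (FB-DR)

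We run the two recursions from opposite ends of the sample:
$$q_{\rm in}\ \xrightarrow{\ O_1,\dots,O_{i-1}\ }\ q_{i-1}\qquad O_i\qquad a_{i+1}\ \xleftarrow{\ O_{i+1},\dots,O_n\ }\ a_{\rm in}.$$
The three objects in the middle are independent. By (1) and (2), the bias of their score involves only the means of the two iterates.

> **Algorithm 1: FB-DR**
>
> **Input:** stepsize $h$ and fixed initial functions $q_{\rm in},a_{\rm in}\in\mathcal G$.
>
> **Forward sweep.** Set $q_0=q_{\rm in}$. For $i=1,\dots,n$, store $J_iq_{i-1}$ and set $q_i=\mathcal Q_i(q_{i-1})$.
>
> **Backward sweep.** Set $a_{n+1}=a_{\rm in}$. For $i=n,\dots,1$, compute $\Gamma_i=\Gamma(O_i;q_{i-1},a_{i+1})$ and set $a_i=\mathcal A_i(a_{i+1})$.
>
> **Output:** $\hat\psi=\frac1n\sum_i\Gamma_i$ and $\hat\sigma^2=\frac1n\sum_i(\Gamma_i-\hat\psi)^2$.

*Remark 1.* Fitting the two nuisances on independent data is the double cross-fitting of Newey and Robins (2018). Scores evaluated at online estimates, all trained on the past, appear in van der Laan and Lendle (2014). Expanding our iterates gives sums over increasing chains of indices, which Kong and Valiant (2018) and Chang and Kuchibhotla (2026) also use to make high-order statistics computable.

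*Remark 2.* Pairing a pass over the data with its reversal is a known way to reduce stepsize bias in optimization (Rajput et al., 2022) and in sampling (Paulin et al., 2025). In those methods one iterate makes both passes, and a term of a Taylor expansion cancels. Here the reversal removes the covariance between two iterates.

## 3 Theory

This section gives the assumptions, the main error bound and its consequences for general kernels.

### 3.1 Assumptions

**Assumption 1** (Bounded operators). For some $B\ge1$, $\|M\|_{\rm op}\le B$ almost surely, and $|J_xg|\le B\|g\|_{\mathcal H}$ for all $x$ and all $g\in\mathcal H$.

**Assumption 2** (Coercivity). For some $\mu\in(0,1]$, $\mathbb E\langle Jg,MJg\rangle\ge\mu\|g\|^2$ for all $g\in\mathcal H$.

**Assumption 3** (Moments). Almost surely, $\mathbb E[|y|^3\mid X]\le D^3$, $\mathbb E[|z|^3\mid X]\le D^3$, and $|Jg|\le D$ for $g\in\{q_*,a_*,q_{\rm in},a_{\rm in}\}$.

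For the treated mean, Assumption 2 follows from the usual overlap condition $\mathbb P(A=1\mid X)\ge\mu$. It involves the $L^2$ norm only, so it places no lower bound on the spectrum of the kernel.

### 3.2 Approximation errors

**Definition 2.** For $g\in\mathcal G$, let
$$K(g)^2=\min_{u\in\mathcal H}\Big\{\|g-u\|^2+\frac{\|u\|_{\mathcal H}^2}{hn}\Big\}.$$
Set $K_q=K(q_*-q_{\rm in})$ and $K_a=K(a_*-a_{\rm in})$.

The minimum exists by strong convexity. It is the value of a population ridge problem with the very small penalty $1/(hn)$, and it contains no variance term.

### 3.3 Error estimates

Let $\Gamma_i^*=\Gamma(O_i;q_*,a_*)$, and let $\tilde\psi=\frac1n\sum_i\Gamma_i^*$ be the oracle estimator.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $h\le\mu/(128B^4)$. Put*
$$\delta^2=h+K_q^2+K_a^2+hnK_q^2K_a^2 .$$
*There is $C=C(p,B,\mu,D)$ such that*
$$|\mathbb E\hat\psi-\psi|\le CK_qK_a,\qquad \operatorname{Var}(\hat\psi-\tilde\psi)\le\frac{C\delta^2}{n},\qquad \frac1n\sum_{i=1}^n\mathbb E(\Gamma_i-\Gamma_i^*)^2\le C\delta^2 .$$
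*In particular,*
$$\big(\mathbb E(\hat\psi-\tilde\psi)^2\big)^{1/2}\le C\Big(K_qK_a+\frac{\sqrt h+K_q+K_a}{\sqrt n}\Big).\tag{3}$$

**Corollary 2.** *Consider any sequence of problems with common constants $p,B,\mu,D$, along which $h\to0$, $K_q+K_a\to0$ and $\sqrt nK_qK_a\to0$. Then $n\,\mathbb E(\hat\psi-\tilde\psi)^2\to0$. If also $\sigma$ stays bounded away from zero, then $\hat\sigma/\sigma\to1$ in probability and*
$$\sqrt n\,(\hat\psi-\psi)/\hat\sigma\ \Rightarrow\ \mathcal N(0,1).$$

*Remark 3.* The initial functions may be bounded black-box estimates trained on an independent fold. Theorem 1 then applies conditionally, and the folds can be exchanged and the results averaged. Since $K(g)\le\|g\|$, the product condition of double machine learning always implies ours.

For general kernels, let $\iota:\mathcal H\to L^2(P_X;\mathbb R^p)$ send $g$ to $x\mapsto J_xg$, and let $\mathcal T=\iota\iota^*$ be the kernel integral operator. We say that $g$ has *source exponent* $r>0$ and radius $R_0$ if $x\mapsto J_xg$ equals $\mathcal T^r\phi$ for some $\|\phi\|_{L^2}\le R_0$. Membership in $\mathcal H$ corresponds to $r=1/2$.

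**Theorem 3.** *Suppose that Assumptions 1–3 hold, and that $q_*-q_{\rm in}$ and $a_*-a_{\rm in}$ have source exponents $r_q,r_a>0$ and radius $R_0$. Take $h=1/\log n$.*

1. *If $r_q+r_a>1/2$, the conclusions of Corollary 2 hold.*
2. *If $r_q+r_a\le1/2$, the root mean squared error of $\hat\psi$ is at most $C(\log n/n)^{r_q+r_a}$ for large $n$. The constant depends only on $p,B,\mu,D,R_0,r_q,r_a$.*
3. *If $r_q+r_a\le1/2$, there is a fixed kernel and a class of treated mean problems satisfying these assumptions, with $B=R_0=1$, $\mu=2/5$ and $D=3$, with the following property. For every $\epsilon>0$ and all large $n$, every estimator has worst-case root mean squared error at least $c_\epsilon n^{-(r_q+r_a)-\epsilon}$, where $c_\epsilon>0$.*

*Remark 4.* Without information on eigenvalues, the usual nuisance rate is $n^{-r/(2r+1)}$, so the product rule requires $r_qr_a>1/4$. Balancing estimators (Hirshberg and Wager, 2021) allow a rough weight, and in their kernel form require the regression to lie in $\mathcal H$. With equal exponents, both routes need $r\ge1/2$, while Theorem 3 needs $r>1/4$.

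### 3.4 Bias of sweeps in the same direction

The reversal cannot be dropped from Algorithm 1. Take $\mathcal G=\mathcal H=\mathbb R$, $J_xg=g$, $M=1$ and $y=z$ a uniform random sign, with zero initial values. Then $\psi=K_q=K_a=0$, and FB-DR is unbiased.

If both sweeps run forward, the two iterates coincide and the score is $2y_iq_{i-1}-q_{i-1}^2$. For $h\le1$ and $hn\ge2$, the bias is
$$-\frac1n\sum_{i=0}^{n-1}\frac{h\,(1-(1-h)^{2i})}{2-h}\ \le\ -\frac h4 .$$
Root-$n$ inference would then force $h=o(n^{-1/2})$, which rules out the nearly constant stepsizes that make $K_q$ and $K_a$ small.

## 4 Treatment effects and off-policy evaluation

Each observation is now a trajectory $(S_t,A_t,R_t)_{t=1}^T$ of a Markov decision process with fixed horizon $T$. States lie in $[0,1]^d$, the action set is finite and $|R_t|\le R_0$. The behavior policy is unknown. For a known target policy $\pi$, write $g_t(s,\pi)=\sum_A\pi_t(A\mid s)g_t(s,A)$.

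Let $Q_t$ be the action-value function of $\pi$, with $Q_{T+1}=0$. Let $w_t$ be the density of the law of $(S_t,A_t)$ under $\pi$ with respect to its law in the data. The target is $\psi=\mathbb EQ_1(S_1,\pi)$. Its efficient influence function is $\Gamma^*-\psi$ (Kallus and Uehara, 2020), where
$$\Gamma^*=Q_1(S_1,\pi)+\sum_{t=1}^Tw_t(S_t,A_t)\big\{R_t+Q_{t+1}(S_{t+1},\pi)-Q_t(S_t,A_t)\big\}.\tag{4}$$
The treated mean is the case $T=1$, with reward $AY$ and the policy that always treats.

**Assumption 4.** For every $t$ and every action $A$:

- $\pi_t(A\mid S_t)\le\Lambda\,\mathbb P(A_t=A\mid S_t)$ almost surely, where $\Lambda\ge1$.
- $Q_t(\cdot,A)$ and $w_t(\cdot,A)$ have versions on $[0,1]^d$ with Hölder norms at most $R_0$, of orders $s_q>0$ and $s_a>0$ respectively.
- For some $d_0\in[1,d]$ and every integer $m\ge1$, the support of $S_t$ meets at most $C_0m^{d_0}$ cubes of the regular grid of side $1/m$.

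The last condition always holds with $d_0=d$ and $C_0=1$. It is included to show adaptation to intrinsic dimension.

We use multiscale piecewise polynomial features. Fix an integer $b\ge2$ and let $L=\lceil\log_bn\rceil$. For $l=0,\dots,L$, partition $[0,1]^d$ into nested cubes of side $b^{-l}$. To a cube $I$ at level $l$ with lower corner $c_I$, attach the $N$ features
$$\frac{\mathbf 1\{s\in I\}\,\big(b^l(s-c_I)\big)^\alpha}{\sqrt{N(L+1)}},\qquad |\alpha|<d/2,\tag{5}$$
where $N$ is the number of such multi-indices $\alpha$. The full feature vector has norm at most one and at most $N(L+1)$ nonzero entries. Let $\Phi(s,A)$ use a separate copy for each action.

We represent the stage-$t$ nuisances as $q^{(t)}=\langle\beta_t,\Phi\rangle$ and $a^{(t)}=\langle\eta_t,\Phi\rangle$, with $q^{(T+1)}=0$ and $a^{(0)}=1$. Starting from zero, the forward and backward steps are respectively
$$\beta_t\leftarrow\beta_t+h\big\{R_t+q^{(t+1)}(S_{t+1},\pi)-q^{(t)}(S_t,A_t)\big\}\Phi(S_t,A_t),$$
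$$\eta_t\leftarrow\eta_t+h\big\{a^{(t-1)}(S_{t-1},A_{t-1})\Phi(S_t,\pi)-a^{(t)}(S_t,A_t)\Phi(S_t,A_t)\big\}.$$
All stages are updated simultaneously. The score is (4), evaluated at the current iterates.

**Theorem 4.** *Suppose that Assumption 4 holds, and let*
$$\kappa=\min(s_q/d_0,1/2)+\min(s_a/d_0,1/2).$$
*With $b=2$ and $h=1/\log n$, FB-DR takes $O(n\log n)$ arithmetic operations. For large $n$, uniformly over the class,*
$$\big(\mathbb E(\hat\psi-\psi)^2\big)^{1/2}\le C\big(n^{-1/2}+(\log n)^3\,n^{-\kappa}\big).$$
*If $s_q+s_a>d_0/2$, the conclusions of Corollary 2 hold along every sequence of problems in the class, so $\hat\psi$ is efficient. In that case they also hold with $b=\lceil n^\epsilon\rceil$ for any fixed $0<\epsilon<(\kappa-1/2)/d$, at a cost of $O(n)$ operations.*

*Remark 5.* The threshold is sharp. Robins et al. (2009) consider the treated mean with binary outcomes, propensities bounded away from zero and Hölder balls of fixed radius. They prove that for $s_q+s_a<d/2$ the minimax rate is no faster than $n^{-2(s_q+s_a)/(2(s_q+s_a)+d)}$, which is slower than $n^{-1/2}$. Their problem embeds in every horizon: append stages with a constant state, zero rewards and identical policies.

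## 5 Conclusion

Two stochastic gradient sweeps in opposite directions make the ordinary doubly robust score efficient throughout the region $s_q+s_a>d/2$, in near-linear time and for arbitrary covariate distributions.

Several questions remain. Our bound loses logarithms on the boundary $s_q+s_a=d/2$, and its constants depend on $d$ and can grow exponentially with the horizon. Infinite-horizon off-policy problems and instrumental variable models need not satisfy Assumption 2, and are not covered in general. We have not studied finite-sample performance numerically.

---

# Supplementary Materials

In Sections A and B, $C$ denotes constants depending only on $p,B,\mu,D$. We write $G_i=J_i^*M_iJ_i$ as an operator on $\mathcal H$. Assumptions 1 and 3 give $\mathbb E[|\xi|^2+|\zeta|^2\mid X]\le C$.

## A Stability of the sweeps

The iterates need not be bounded, and their $L^2$ errors can be much larger than $K_q$ and $K_a$. We therefore split each error into a part that is centered and small at every point, and a part that is small on average.

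**Definition 3.** A sequence of $n$ random elements $e_i\in\mathcal G$ is *$K$-controlled* if $e_i=\nu_i+\rho_i$, where, for every $i$ and almost every $x$,
$$\mathbb EJ_x\nu_i=0,\qquad \mathbb E|J_x\nu_i|^2\le Ch,\qquad \mathbb E|J_x\rho_i|^2\le C(1+hnK^2),$$
and $\frac1n\sum_i\mathbb E\|\rho_i\|^2\le CK^2$.

The next proof combines the energy inequality for online least squares (Cesa-Bianchi et al., 1996) with a covariance bound of the kind used by Bach and Moulines (2013) and Jain et al. (2017).

**Lemma 5.** *If $h\le\mu/(4B^4)$, then $(q_i-q_*)_{i=0}^{n-1}$ is $K_q$-controlled. This uses no assumption on $z$, $a_*$ or $a_{\rm in}$.*

*Proof.* Let $g\in\mathcal H$ attain the minimum defining $K_q$, and put $\Delta=q_*-q_{\rm in}-g$. Then $\|\Delta\|^2\le K_q^2$ and $\|g\|_{\mathcal H}^2\le hnK_q^2$. Define two sequences in $\mathcal H$ by
$$\nu_0=0,\qquad \nu_i=(I-hG_i)\nu_{i-1}+hJ_i^*\xi_i,$$
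$$\theta_0=-g,\qquad \theta_i=\theta_{i-1}+hJ_i^*M_iJ_i(\Delta-\theta_{i-1}).$$
By induction, $q_i-q_*=\nu_i+\theta_i-\Delta$. Set $\rho_i=\theta_i-\Delta$.

**Noise component.** Fix $i$ and $u\in\mathcal H$. Let $u_i=u$ and $u_{j-1}=(I-hG_j^*)u_j$, so that $u_j$ depends only on $O_{j+1},\dots,O_i$. Telescoping $\langle u_j,\nu_j\rangle_{\mathcal H}$ gives
$$\langle u,\nu_i\rangle_{\mathcal H}=h\sum_{j=1}^i\langle J_ju_j,\xi_j\rangle .$$
By (1), the $j$th summand has mean zero given $O_{j+1},\dots,O_i$. The summands are thus centered and orthogonal, and
$$\mathbb E\langle u,\nu_i\rangle_{\mathcal H}^2\le Ch^2\sum_{j=1}^i\mathbb E\|u_j\|^2 .$$
Assumptions 1 and 2 give
$$\mathbb E\|u_{j-1}\|_{\mathcal H}^2\le\mathbb E\|u_j\|_{\mathcal H}^2-(2h\mu-h^2B^4)\,\mathbb E\|u_j\|^2\le\mathbb E\|u_j\|_{\mathcal H}^2-h\mu\,\mathbb E\|u_j\|^2 .$$
Hence $\sum_j\mathbb E\|u_j\|^2\le\|u\|_{\mathcal H}^2/(h\mu)$, and $\mathbb E\langle u,\nu_i\rangle_{\mathcal H}^2\le Ch\|u\|_{\mathcal H}^2$. Taking $u=J_x^*c$, with $c$ ranging over the standard basis of $\mathbb R^p$, proves both claims on $\nu_i$.

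**Approximation component.** Conditionally on $\theta_{i-1}=\theta$,
$$\begin{aligned}\mathbb E\|\theta_i\|_{\mathcal H}^2&\le\|\theta\|_{\mathcal H}^2-2h\mu\|\theta\|^2+2hB\|\theta\|\|\Delta\|+2h^2B^4(\|\theta\|^2+\|\Delta\|^2)\\&\le\|\theta\|_{\mathcal H}^2-\tfrac{h\mu}{2}\|\theta\|^2+Ch\|\Delta\|^2 .\end{aligned}$$
The second line uses $2B\|\theta\|\|\Delta\|\le\mu\|\theta\|^2+B^2\|\Delta\|^2/\mu$ and $2hB^4\le\mu/2$. Summing yields
$$\max_{i\le n}\mathbb E\|\theta_i\|_{\mathcal H}^2\le ChnK_q^2,\qquad \frac1n\sum_{i=0}^{n-1}\mathbb E\|\theta_i\|^2\le CK_q^2 .$$
The second inequality and $\|\Delta\|\le K_q$ give the average bound on $\rho_i$. The first gives the pointwise bound, because $|J_x\theta_i|\le B\|\theta_i\|_{\mathcal H}$ and $|J_x\Delta|\le2D+B\|g\|_{\mathcal H}$. ∎

An observation also affects the scores of the other observations. To track this effect, define two auxiliary sweeps in $\mathcal H$ by $v_0=\tilde v_{n+1}=0$ and
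$$v_i=(I-hG_i)v_{i-1}+hJ_i^*(y_i-M_iJ_iq_{i-1}),\tag{6}$$
$$\tilde v_i=(I-hG_i^*)\tilde v_{i+1}+hJ_i^*(z_i-M_i^\top J_ia_{i+1}).$$

**Lemma 6.** *Let $h\le\mu/(128B^4)$. As sequences indexed by $i=1,\dots,n$, both $q_{i-1}-q_*$ and $v_{i-1}$ are $K_q$-controlled, and both $a_{i+1}-a_*$ and $\tilde v_{i+1}$ are $K_a$-controlled.*

*Proof.* Lemma 5 covers $q_{i-1}-q_*$. For $v$, put $\omega=\mu/B\le1$ and consider the problem on $\mathcal G\oplus\mathcal G$, with Hilbert space $\mathcal H\oplus\mathcal H$, given by
$$J'=J\oplus J,\qquad M'=\begin{pmatrix}M&0\\ \omega M&M\end{pmatrix},\qquad y'=\begin{pmatrix}y\\ \omega y\end{pmatrix}.$$
The pair $(q_*,0)$ has residual $(\xi,\omega\xi)$, so it solves the first equation in (1). The forward sweep started at $(q_{\rm in},0)$ has iterates $(q_i,\omega v_i)$, and its approximation error is again $K_q$.

Assumptions 1 and 3 hold with $2B$ and $2D$. For $g=(g_1,g_2)\in\mathcal H\oplus\mathcal H$,
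$$\mathbb E\langle J'g,M'J'g\rangle\ge\mu(\|g_1\|^2+\|g_2\|^2)-\omega B\|g_1\|\|g_2\|\ge\tfrac\mu2\|g\|^2 .$$
Since $h\le(\mu/2)/(4(2B)^4)$, Lemma 5 applies. Its second coordinate, divided by $\omega$, gives the claim for $v$. For the backward sequences, reverse the sample and replace $(M,y,q)$ by $(M^\top,z,a)$. ∎

## B Bias and variance bounds

**Lemma 7.** *Let $(e_i)_{i=1}^n$ be $K_q$-controlled, with $e_i$ a function of $O_1,\dots,O_{i-1}$. Let $(f_i)_{i=1}^n$ be $K_a$-controlled, with $f_i$ a function of $O_{i+1},\dots,O_n$. If $h\le1$, then*
$$\frac1n\sum_{i=1}^n\mathbb E\Big[|\zeta_i|^2|J_ie_i|^2+|\xi_i|^2|J_if_i|^2+|J_ie_i|^2|J_if_i|^2\Big]\le C\delta^2 .$$

*Proof.* By Definition 3, there are nonnegative functions $m_i,m_i'$ such that
$$\mathbb E|J_xe_i|^2\le Ch+m_i(x),\qquad \mathbb E|J_xf_i|^2\le Ch+m_i'(x).$$
They satisfy $m_i\le C(1+hnK_q^2)$ almost everywhere, $\frac1n\sum_i\mathbb Em_i(X)\le CK_q^2$ and $\frac1n\sum_i\mathbb Em_i'(X)\le CK_a^2$.

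The objects $e_i$, $O_i$ and $f_i$ are independent, so each expectation factorizes given $X_i$. The first two terms therefore average to at most $C(h+K_q^2+K_a^2)$. The third averages to at most
$$\frac1n\sum_i\mathbb E\big[(Ch+m_i(X))(Ch+m_i'(X))\big]\le C\big(h^2+hK_q^2+hK_a^2+(1+hnK_q^2)K_a^2\big),$$
which is at most $C\delta^2$. ∎

*Proof of Theorem 1.* Put $e_i=q_{i-1}-q_*$ and $f_i=a_{i+1}-a_*$.

**Scores.** By (2),
$$\Gamma_i-\Gamma_i^*=\langle\zeta_i,J_ie_i\rangle+\langle\xi_i,J_if_i\rangle-\langle J_if_i,M_iJ_ie_i\rangle .\tag{7}$$
Lemmas 6 and 7 give the third bound of the theorem. In particular, all scores are square integrable.

**Bias.** The first two terms of (7) have mean zero by (1). By independence,
$$|\mathbb E\Gamma_i-\psi|=\big|\mathbb E\langle J(\mathbb Ef_i),MJ(\mathbb Ee_i)\rangle\big|\le B\,\|\mathbb Ef_i\|\,\|\mathbb Ee_i\| .$$
The noise components are centered, so Jensen's inequality gives
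$$\frac1n\sum_i\|\mathbb Ee_i\|^2\le CK_q^2,\qquad \frac1n\sum_i\|\mathbb Ef_i\|^2\le CK_a^2 .$$
The Cauchy–Schwarz inequality over $i$ proves the first bound.

**Variance.** Let $F=\sum_i(\Gamma_i-\Gamma_i^*)$ and fix $j$. We identify exactly how $F$ depends on $O_j$.

For $i<j$, the score $\Gamma_i$ depends on $O_j$ only through $a_j$. Adding $u\in\mathcal H$ to $a_j$ changes $a_{i+1}$ by $(I-hG_{i+1}^*)\cdots(I-hG_{j-1}^*)u$, where an empty product is the identity. The score is affine in $a$, so $\sum_{i<j}\Gamma_i$ changes by
$$\sum_{i<j}\big\langle u,\ (I-hG_{j-1})\cdots(I-hG_{i+1})J_i^*(y_i-M_iJ_iq_{i-1})\big\rangle_{\mathcal H}=\frac1h\langle u,v_{j-1}\rangle_{\mathcal H},$$
by (6). Now $a_j=a_{j+1}+u$ with $u=hJ_j^*(z_j-M_j^\top J_ja_{j+1})$, and $a_{j+1}$ does not depend on $O_j$. Therefore
$$\sum_{i<j}\Gamma_i-\langle J_jv_{j-1},\ \zeta_j-M_j^\top J_jf_j\rangle$$
does not depend on $O_j$. By the symmetric argument, neither does
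$$\sum_{i>j}\Gamma_i-\langle J_j\tilde v_{j+1},\ \xi_j-M_jJ_je_j\rangle .$$
Together with (7), this gives $F=F_j+W_j$, where $F_j$ does not depend on $O_j$ and
$$\begin{aligned}W_j={}&\langle\zeta_j,J_j(e_j+v_{j-1})\rangle+\langle\xi_j,J_j(f_j+\tilde v_{j+1})\rangle\\&-\langle J_jf_j,M_jJ_j(e_j+v_{j-1})\rangle-\langle J_j\tilde v_{j+1},M_jJ_je_j\rangle .\end{aligned}$$
Every term is covered by Lemmas 6 and 7, so $\sum_j\mathbb EW_j^2\le Cn\delta^2$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever the observations are independent and each $F_j$ is a square-integrable function of all but the $j$th. Thus $\operatorname{Var}(F/n)\le C\delta^2/n$, which is the second bound. Inequality (3) follows from the first two bounds and $h\le1$. ∎

*Proof of Corollary 2.* The hypotheses imply $\delta\to0$, and (3) gives the first claim. Since $\mathbb E|\Gamma^*|^3\le C$, Lyapunov's theorem gives $\sqrt n(\tilde\psi-\psi)/\sigma\Rightarrow\mathcal N(0,1)$.

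Let $\tilde\sigma$ be the empirical standard deviation of the oracle scores. The same moment bound gives $\tilde\sigma-\sigma\to0$ in probability. Centering is a contraction of $\mathbb R^n$, so
$$(\hat\sigma-\tilde\sigma)^2\le\frac1n\sum_i(\Gamma_i-\Gamma_i^*)^2,$$
and the right side has mean at most $C\delta^2$. Slutsky's lemma completes the proof. ∎

## C Approximation bounds

*Proof of Theorem 3, parts 1 and 2.* Let $\lambda=1/(hn)$ and identify $g$ with $x\mapsto J_xg$. Solving the ridge problem in Definition 2 gives $K(g)^2=\lambda\langle g,(\mathcal T+\lambda)^{-1}g\rangle_{L^2}$. If $g$ has source exponent $r$, then
$$K(g)^2\le R_0^2\sup_{0\le t\le B^2}\frac{\lambda t^{2r}}{t+\lambda}\le C\lambda^{\min(2r,1)} .$$
Here $\lambda=\log n/n$. Since both exponents are positive, $r_q+r_a>1/2$ implies $\min(r_q,1/2)+\min(r_a,1/2)>1/2$. Part 1 now follows from Corollary 2. Part 2 follows from (3) and $\mathbb E(\tilde\psi-\psi)^2\le C/n$. ∎

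**Lemma 8.** *Let $g$ have Hölder norm at most $R_0$, of order $s>0$, on $[0,1]^d$. Let $E$ be a set satisfying the covering condition of Assumption 4, and put $s'=\min(s,d_0/2)$. For $h\le1$, there is a combination $u$ of the features (5), with coefficient vector $\beta$, such that*
$$\sup_E|g-u|^2+\frac{|\beta|^2}{hn}\le\frac{CL^2}{h}\big(b\,n^{-1/d_0}\big)^{2s'},$$
*where $C$ depends only on $d,d_0,s,R_0,C_0$.*

*Proof.* On each level-$l$ cube that meets $E$, let $P_l$ be the Taylor polynomial of $g$ at the lower corner, of degree $\lceil s'\rceil-1<d/2$. Then $|g-P_l|\le Cb^{-ls'}$ on the whole cube. Set $P_{-1}=0$.

On such a cube, $P_l-P_{l-1}$ is a polynomial bounded by $Cb^{-(l-1)s'}$. All norms on polynomials of bounded degree on the unit cube are equivalent. Its coefficients in the features (5) therefore have squared norm at most $CL\,b^{-2(l-1)s'}$.

Let $k\le L$ be the largest integer with $b^{kd_0}\le n$. Let $u$ be the sum of these increments over all cubes of levels $0,\dots,k$ that meet $E$. On $E$ the sum telescopes to $P_k$, so
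$$\sup_E|g-u|\le Cb^{-ks'}\le C\big(b\,n^{-1/d_0}\big)^{s'}.$$
At most $C_0b^{ld_0}$ cubes are used at level $l$. Since $d_0\ge2s'$,
$$|\beta|^2\le CL\,b^{2s'}\sum_{l=0}^kb^{l(d_0-2s')}\le CL^2b^{2s'}n^{1-2s'/d_0}.$$
Combining the two displays proves the lemma. ∎

*Proof of Theorem 4.* Constants may now depend on $T$, $d$, the number of actions and the parameters of Assumption 4.

**Reduction to Definition 1.** Let $X=(S_t,A_t)_{t\le T}$. Let $\mathcal G$ consist of tuples $g=(g_1,\dots,g_T)$ of bounded measurable state–action functions, with $g_{T+1}=0$. Let $\mathcal H$ be the direct sum, over stages and actions, of the reproducing kernel Hilbert space of the features (5). Put
$$Jg=\big(g_t(S_t,A_t),\,g_t(S_t,\pi)\big)_{t\le T}\in\mathbb R^{2T}.$$
For $\gamma\in(0,1]$, define $M,y,z$ by
$$\langle Jf,MJg\rangle=\sum_tf_t(S_t,A_t)\big\{g_t(S_t,A_t)-\gamma\,g_{t+1}(S_{t+1},\pi)\big\},$$
$$\langle y,Jf\rangle=\sum_t\gamma^{1-t}R_tf_t(S_t,A_t),\qquad \langle z,Jg\rangle=g_1(S_1,\pi).$$
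Take $q_*=(\gamma^{1-t}Q_t)_t$ and $a_*=(\gamma^{t-1}w_t)_t$. The first equation in (1) is the Bellman equation. The second follows by telescoping, with $\mathbb E_\pi$ denoting expectation under the target policy:
$$\mathbb E\langle Ja_*,MJg\rangle=\sum_t\big(\gamma^{t-1}\mathbb E_\pi g_t-\gamma^t\mathbb E_\pi g_{t+1}\big)=\mathbb E_\pi g_1=\mathbb E\langle z,Jg\rangle .$$
The oracle score is (4).

For $\gamma=1$, Algorithm 1 performs the updates of Section 4. For general $\gamma$, induction shows that its stage-$t$ forward and backward iterates are those for $\gamma=1$ multiplied by $\gamma^{1-t}$ and $\gamma^{t-1}$ respectively. The scores therefore do not depend on $\gamma$, and we may analyze the algorithm with $\gamma=1/(2\sqrt\Lambda)$.

**Assumptions.** Assumption 1 holds with $B=2$, and Assumption 3 holds by boundedness. Let $c_t^2=\mathbb Eg_t(S_t,A_t)^2$. Jensen's inequality and overlap give $\mathbb Eg_t(S_t,\pi)^2\le\Lambda c_t^2$. Hence
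$$\mathbb E\langle Jg,MJg\rangle\ge\sum_tc_t^2-\frac12\sum_tc_tc_{t+1}\ge\frac12\sum_tc_t^2\ge\frac{\|g\|^2}{2(1+\Lambda)},$$
which is Assumption 2. The stepsize condition holds for large $n$.

**Rates.** Apply Lemma 8 to each stage and action. Writing $s_q'=\min(s_q,d_0/2)$ and $s_a'=\min(s_a,d_0/2)$, we get
$$K_q\le CLh^{-1/2}\big(b\,n^{-1/d_0}\big)^{s_q'},\qquad K_a\le CLh^{-1/2}\big(b\,n^{-1/d_0}\big)^{s_a'}.$$
Both tend to zero for either choice of $b$.

For $b=2$ we have $K_qK_a\le C(\log n)^3n^{-\kappa}$, and (3) gives the risk bound. If $s_q+s_a>d_0/2$, then $\kappa>1/2$, because both orders are positive, and Corollary 2 applies. For $b=\lceil n^\epsilon\rceil$, the number of levels is bounded and
$$K_qK_a\le C(\log n)\,n^{\epsilon d-\kappa}=o(n^{-1/2}),$$
so Corollary 2 applies again.

**Cost.** Each step reads and updates $O(L)$ coefficients. A cube is indexed by $d$ integers of size $O(n^2)$, so radix sorting labels the occupied cubes in $O(n)$ operations per level. The total cost is $O(nL)$. ∎

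## D Lower bound for general kernels

The proof uses priors with matching moments, as in Wu and Yang (2016) and, for treatment effects with discrete covariates, Zeng et al. (2024).

*Proof of Theorem 3, part 3.* Let $X$ take values in $\mathbb N\times\{1,2\}$, with kernel $\mathbf 1\{x=x'\}$. Let $Y\in\{-1,1\}$, $q_{\rm in}=0$ and $a_{\rm in}=2$. The operator $\mathcal T$ multiplies by $\mathbb P(X=x)$. Thus $g$ has source exponent $r$ and radius one if
$$\sum_x\mathbb P(X=x)^{1-2r}g(x)^2\le1 .\tag{8}$$

**The family.** Put $k=\lceil n^{1+\epsilon}\rceil$, $\delta_q=k^{-r_q}/16$ and $\delta_a=k^{-r_a}/16$. The first coordinate of $X$ is a uniform block label $j\le k$. Block $j$ has parameters $u_j\in[1/8,1/4]$ and signs $\chi_j,\tau_j$. Conditionally on the block, set
$$\mathbb P(X=(j,1))=2u_j+\delta_a\chi_j,\qquad \mathbb P(X=(j,1),A=1)=u_j,\qquad q_*(j,1)=\frac{\delta_q\chi_j\tau_j}{u_j}.$$
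The remaining mass is at $(j,2)$, where the propensity is $1/2$ and $q_*=0$.

These are valid distributions, and the probability of each value of $(X,A,AY)$ within block $j$ is affine in $u_j$. We have $a_*(j,1)=2+\delta_a\chi_j/u_j\in[3/2,5/2]$, so Assumptions 1–3 hold with the stated constants. Since $r_q,r_a<1/2$, $|q_*|\le8\delta_q$ and $|a_*-2|\le8\delta_a$, condition (8) holds for $q_*$ and for $a_*-2$. The functional is
$$\psi=\frac1k\sum_{j=1}^k\Big(2\delta_q\chi_j\tau_j+\delta_q\delta_a\frac{\tau_j}{u_j}\Big).$$

**The priors.** Fix an integer $m>1+1/\epsilon$. Draw independently, for each block, a uniform sign $\chi_j$ and $N_j\sim\mathrm{Binomial}(m,1/2)$. Put $u_j=1/8+N_j/(8m)$. The two priors are given by $\tau_j=(-1)^{N_j}$ and $\tau_j=-(-1)^{N_j}$.

For every polynomial $P$ of degree less than $m$, we have $\mathbb E[(-1)^{N_j}P(u_j)]=0$, because this is an $m$th finite difference. The likelihood of fewer than $m$ observations from block $j$ has the form
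$$P_0(u_j,\chi_j)+\tau_jP_1(u_j,\chi_j),$$
with both polynomials of degree less than $m$ in $u_j$. Its mean is therefore the same under the two priors.

The law of the block labels does not depend on the parameters, and the blocks are independent given the labels. Hence the total variation distance between the two mixture laws of the data is at most the probability that some block receives $m$ or more observations. This probability is at most $k(n/k)^m\to0$.

**Separation.** The prior means of $\psi$ are $\pm c_m\delta_q\delta_a$, where
$$c_m=\mathbb E\frac{(-1)^{N_j}}{u_j}=2^{-m}\int_0^\infty e^{-t/8}\big(1-e^{-t/(8m)}\big)^m\,dt>0 .$$
The prior standard deviations are at most $3\delta_q/\sqrt k$, which is $o(\delta_q\delta_a)$ because $r_a<1/2$. With probability tending to one, $\psi$ thus has the sign of its prior mean and $|\psi|\ge c_m\delta_q\delta_a/2$.

By the total variation bound, any estimator fails to have that sign with probability at least $1/2-o(1)$ under one of the two priors. Its worst-case root mean squared error is therefore at least a constant multiple of $c_mk^{-(r_q+r_a)}$, which is at least $c_\epsilon n^{-(r_q+r_a)-\epsilon}$. ∎
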